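# Approximating the Degree of Energy Autarky: The Quasi-Polynomial Cost of Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an energy forecast, a battery, and non-preemptive jobs of constant power with time windows, the *degree of autarky* of a schedule is the share of its demand that is met without external energy. Bredereck, Fluschnik, and Heeger showed that maximizing this share is NP-hard already when the *flexibility* $\phi$, the largest number of start times of a job, is two.

We prove that for every fixed $\varepsilon>0$, a schedule whose degree of autarky is within an additive $\varepsilon$ of the optimum can be computed in $\phi^{O(\log\phi)}\cdot|I|^{O(1)}$ time, where $|I|$ is the input size. The algorithm is deterministic and needs no resource augmentation. It allows any battery capacity, loading speed, and efficiencies.

Under Gap-ETH, the exponent is optimal up to a constant factor: for some fixed $\varepsilon>0$, no algorithm runs in $|I|^{o(\log|I|)}$ time, even without a battery. Under ETH alone, there is no polynomial-time approximation scheme.

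## 1 Introduction

Solar panels produce when the weather allows, and appliances consume when they are switched on. A battery and some freedom in choosing start times can bring the two closer together. Success is commonly measured by the degree of autarky, the percentage of the demand that need not be bought.

Bredereck, Fluschnik, and Heeger [3] formalized the underlying problem as Autarky by Scheduling. They proved that deciding full autarky is NP-hard for flexibility two, and they minimized external energy with an integer linear program. Since the minimum may be zero, their result also excludes any multiplicative approximation of the external energy in polynomial time, unless P = NP.

This leaves open the question behind most uses of the model. Can we find the best degree of autarky up to, say, one percentage point, and how does the effort grow with the flexibility?

**Our Contributions.** We answer this question with matching bounds (see Table 1).

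* For every $\varepsilon\in(0,\frac12]$, additive error $\varepsilon$ is achievable in $(\phi/\varepsilon)^{O(\varepsilon^{-4}\log(\phi/\varepsilon))}\cdot|I|^{O(1)}$ time (Theorem 2). This holds for every forecast and battery in the model of [3].
* For some constant error, $|I|^{o(\log|I|)}$ time is impossible under Gap-ETH. Nearly the same bound holds under ETH (Theorem 9).

| Flexibility | Exact optimum [3] | Fixed additive error $\varepsilon$ |
|---|---|---|
| $2\le\phi\le 2^{O(\sqrt{\log\lvert I\rvert})}$ | NP-hard | polynomial time |
| unbounded | strongly NP-hard | $\lvert I\rvert^{O(\log\lvert I\rvert)}$ time; optimal for small $\varepsilon$ under Gap-ETH |

*Table 1: Complexity of maximizing the degree of autarky.*

A quasi-polynomial scheme for a scheduling problem is often taken as evidence that a polynomial one exists. Here, under ETH, none does.

Both bounds have the same source. After rounding lengths and powers, $\Theta(\log^2\phi)$ job shapes can interact within one part of the time line. Our algorithm summarizes a partial schedule with a constant number of bits per shape, on average. Our reduction makes a constant fraction of the shapes carry one bit each.

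Full proofs of the statements marked with (★) are in the appendix.

## 2 Preliminaries

We write $x^+=\max\{0,x\}$, and $|Y|$ for the length of a real interval $Y$. Logarithms are binary.

We use the deficiency form of Hall's theorem. A maximum matching in a bipartite graph leaves exactly $\max_A(|A|-|N(A)|)$ left vertices unmatched, where $A$ ranges over all sets of left vertices.

In *Gap-3SAT*$(\alpha,D)$ we are given $m$ clauses, each with one to three literals over distinct variables. Every variable occurs in at least one and at most $D$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\alpha m$ clauses.

* *Gap-ETH* [5, 16], in its bounded-occurrence form, states that for some constants $\alpha>0$ and $D$ this problem has no $2^{o(m)}$-time algorithm.
* The *Exponential Time Hypothesis* (ETH) implies that for some constants $\alpha>0$, $D$, and $\kappa$ it has no $2^{O(m/\log^\kappa m)}$-time algorithm. This follows from sparsification [13], Dinur's PCP of quasi-linear size [4], and occurrence reduction [17].

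## 3 Model, Problem Definition, and Parameters

**The Model.** We follow [3]. There are time steps $T=\{1,\dots,\tau\}$ and an explicitly listed forecast $F\colon T\to\mathbb Q$. A job $J_j=(r_j,d_j,\ell_j,e_j)$ has a release date, a deadline, a length, and a power $e_j>0$. Its *window* is $\{r_j,\dots,d_j\}$ and its *seat* is the nonempty set $S_j=\{r_j,\dots,d_j-\ell_j+1\}$.

A schedule $\pi$ starts each job at a step of its seat. The job then draws $e_j$ in each of $\ell_j$ consecutive steps. The *load* $E_\pi(t)$ is the total power drawn in step $t$.

The battery has initial level $b_0$, capacity $b_c$, loading speed $b_\ell$, and efficiencies $\lambda_{\rm in},\lambda_{\rm out}\in(0,1]$. Given a load $E$ and external energy $X\colon T\to\mathbb Q_{\ge0}$, its level satisfies $B(1)=b_0$ and
$$B(t+1)=\min\bigl\{b_c,\;B(t)+\min\{b_\ell,\ \mathcal N(F(t)+X(t)-E(t))\}\bigr\}.$$
Here $\mathcal N(x)=\lambda_{\rm in}x$ for $x\ge0$, and $\mathcal N(x)=x/\lambda_{\rm out}$ otherwise. We call $X$ *feasible* if $B(t)\ge0$ for all $t\le\tau+1$. Let $\operatorname{ext}(E)$ be the minimum of $\sum_tX(t)$ over all feasible $X$. Without a battery ($b_0=b_c=0$), we have $\operatorname{ext}(E)=\sum_t(E(t)-F(t))^+$.

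**Problem Definition.**

**Problem (OPT-AbS [3]).** Given a forecast, a set of jobs, and a battery, find a schedule $\pi$ that minimizes $\operatorname{ext}(E_\pi)$.

We denote the minimum by OPT.

**Further Parameters.** The *demand* of $J_j$ is $\ell_je_j$, and $W$ is the total demand of all jobs. The degree of autarky of $\pi$ is $1-\operatorname{ext}(E_\pi)/W$. Thus additive error $\varepsilon$ means $\operatorname{ext}(E_\pi)\le\mathrm{OPT}+\varepsilon W$. The flexibility is $\phi=\max_j|S_j|$. Note that $\phi\le\tau\le|I|$.

It is convenient to measure the battery level by the energy it can deliver. Let
$$c=\lambda_{\rm out}b_c,\qquad \psi(x)=\min\{\lambda_{\rm out}b_\ell,\ \lambda_{\rm in}\lambda_{\rm out}x,\ x\}.$$
A *trajectory* is a sequence $z$ with $z_1=\lambda_{\rm out}b_0$ and $z_2,\dots,z_{\tau+1}\in[0,c]$. Define
$$\operatorname{cost}(E,z)=\sum_{t\in T}\bigl(z_{t+1}-z_t-\psi(F(t)-E(t))\bigr)^+.\tag{1}$$

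**Lemma 1 (★).** *Let $1/\varepsilon$ be a positive integer.*

1. $\operatorname{ext}(E')\le\operatorname{ext}(E)+\sum_t(E'(t)-E(t))^+$ *for all loads $E,E'$.*
2. $\operatorname{ext}(E)=\min_z\operatorname{cost}(E,z)$.
3. *In time polynomial in $|I|$ and $1/\varepsilon$, one can compute sets $G_1,\dots,G_{\tau+1}$, each of size at most $\tau/\varepsilon+1$, with the following property. For every load $E\ge0$ with $\sum_tE(t)\le W$, some trajectory with all $z_t\in G_t$ has* $\operatorname{cost}(E,z)\le\operatorname{ext}(E)+\varepsilon W$.

## 4 Related Work

**Scheduling with Batteries.** The closest work is [3], which studies exact and parameterized algorithms. Fagnon et al. [7] minimize the number of day/night phases for tasks without time windows. They treat the battery as resource augmentation and compare with the optimum without it. Schieber et al. [18] maximize the throughput of unit jobs on an energy-harvesting device, and Kumar et al. [14] study scheduling with recharging constraints. Fink [9] gives additive guarantees for the peak load of heat pumps. We know of no earlier approximation scheme for OPT-AbS.

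**Scheduling with Time Windows.** Im et al. [12] use a dynamic program with sketched parameters to approximate throughput in quasi-polynomial time on slightly faster machines. Hyatt-Denesik et al. [11] give a PTAS for throughput with constantly many machines and processing times. Its exponent is polynomial in the number of distinct processing times.

We take from these works the idea of passing summaries through a hierarchy of intervals. From [11] we also take the idea of giving up jobs that a randomly shifted hierarchy cuts badly. We further use shifting [10] and an exchange of large for small jobs in the spirit of linear grouping [8]. The new element is a family of summaries with constantly many bits per shape whose errors do not add up over the levels.

**Lower Bounds.** Reductions of size roughly $2^{\sqrt m}$ give quasi-polynomial lower bounds for free games [1] and for the best approximate Nash equilibrium [2]. Our reduction has similar size but a different mechanism. Its variable and clause gadgets follow the hardness proof for graph balancing [6]. It assigns job shapes by a bipartite form of harmonious coloring [15].

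## 5 An Approximation Scheme

**Theorem 2.** *Given an instance $I$ of OPT-AbS and $\varepsilon\in(0,\frac12]$, a schedule $\pi$ with $\operatorname{ext}(E_\pi)\le\mathrm{OPT}+\varepsilon W$ can be computed deterministically in*
$$(\phi/\varepsilon)^{O(\varepsilon^{-4}\log(\phi/\varepsilon))}\cdot|I|^{O(1)}$$
*time. The hidden constants are absolute.*

**Corollary 3.** *For fixed $\varepsilon$, the running time is $|I|^{O(\log|I|)}$. It is polynomial if $\phi\le2^{O(\sqrt{\log|I|})}$.*

We assume that $\varepsilon\le\frac14$ is a power of $\frac12$ and prove an error of $137\varepsilon W$. Rescaling $\varepsilon$ then gives the theorem. Let $\Lambda$ be the least power of two with $\Lambda\ge2\phi/\varepsilon^2$. Put $Z=\Lambda^6$, and define $H$ by $2^H=8Z$.

### 5.1 Blocks and Types

We first fix very long jobs, cut the time line, and bundle jobs of very low power.

**Lemma 4 (★).** *In time polynomial in $|I|$ and $\Lambda$, one can compute a reduced instance with the same time steps and battery such that:*

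1. *$T$ is partitioned into blocks of at most $\Lambda$ consecutive steps, and every window lies in one block.*
2. *There are numbers $W_\beta$ with sum at most $W$ such that the jobs of block $\beta$ have total demand at most $W_\beta$, and each has power at least $\varepsilon W_\beta/\Lambda^5$.*
3. *Its optimum is at most $\mathrm{OPT}+3\varepsilon W$.*
4. *Each of its schedules can be turned into a schedule of $I$ that needs at most $2\varepsilon W$ more external energy.*

Until Section 5.3, we consider one block that contains jobs, and we measure energy in units of $W_\beta/Z$. The total demand is then at most $Z$, and every power is at least $\varepsilon\Lambda\ge1/\varepsilon$.

An integer is *round* if it equals $a2^b$ for integers $1/\varepsilon\le a<2/\varepsilon$ and $b\ge0$. Its *grain* is $2^b$. Positive integers below $1/\varepsilon$ have grain $1$.

A *type* is a pair $k=(\ell,e)$ of positive integers, where $e\le Z$ is round and $\ell\le\Lambda$ is round or below $1/\varepsilon$. Its *weight* is $w_k=\ell e$. We give each job a type by rounding its length and its power down. Seats do not change. The weight of an object of type $k$ always means $w_k$.

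A *slot* of type $(\ell,e)$ with start $s$ draws power $e$ in steps $s,\dots,s'-1$. Here its *end* $s'$ is the largest multiple of the grain of $\ell$ that is at most $s+\ell$. To *trim* a scheduled job is to replace it by the slot of its type with the same start. Trimming only removes load. Each of the three roundings keeps a fraction of at least $1-\varepsilon$, so trimming removes at most a $3\varepsilon$ fraction of the job's demand.

Write $k'\succeq k$ if the two types have the same length and the power of $k'$ is $2^b$ times that of $k$ for an integer $b\ge0$. This order partitions the types into $O(\varepsilon^{-2}\log\Lambda)$ *chains*, each with at most $H$ types. Put
$$K=H\cdot(\text{number of chains}),\qquad\gamma=\varepsilon^2/K,\qquad q_i=\gamma2^i.$$
There are at most $K$ types, and $1/\gamma=O(\varepsilon^{-4}\log^2\Lambda)$.

### 5.2 Plans and Certificates

The algorithm chooses slots first and assigns jobs to them afterwards. It writes the slots into a word whose spacing it also chooses. This lets it spread weight evenly along the word, even if a schedule concentrates that weight in a few steps.

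**Plans.** The *fixed letters* of the block come in the following order. For each step $t$ in turn, there are:

* an *opening letter* for each job with $\min S_j=t$;
* a *closing letter* for each job with $\max S_j=t$;
* the *clock letter* of $t$.

Ties are broken by job index. Opening and closing letters are called *endpoints*, and they have the type of their job.

A *word* has length $2^H$ and contains each fixed letter exactly once, in this order. Every other position holds a blank or a *slot letter* of some type. No slot letter follows the last clock letter. A slot letter stands for a slot that starts at the step of the next clock letter.

A *plan* consists of a word whose slots have load at most $Z$ in every step of the block, together with values $z_t\in G_t$ for the steps of the block and the step after it. Its *cost* is the sum of the terms of (1) over the block, for the load of its slots.

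We place the $p$-th letter at the real point $p-\frac12$. The *span* of a job is the closed interval between its two endpoints. A slot whose letter lies in the span of a job starts in the seat of that job. For an interval $Y$, let

* $y_k(Y)$ be the total weight of the type-$k$ slot letters in $Y$;
* $n_k(Y)$ be the total weight of the type-$k$ jobs whose spans lie in $Y$.

**Cells.** A *cell* of level $i\in\{0,\dots,H\}$ is an interval $[a2^i,(a+1)2^i]\subseteq[0,2^H]$ with $a$ an integer. Cells of level $0$ are *leaves*. Every other cell $v$ is *inner*, and its two halves $v',v''$ are its children. The *home* of an interval is the smallest cell containing it.

The *grid points* of a level-$i$ cell are the multiples of $\varepsilon2^i$ in it. If a job has span $[x,x']$, then $(x,x']$ contains the midpoint of the span's home. The job is *narrow* if $(x,x']$ contains no other grid point of that home. For a span $Y$ with home $h$, we therefore have $|Y|<2\varepsilon|h|$ if the job is narrow, and $|Y|\ge\varepsilon|h|$ otherwise.

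**Pieces.** Number the type-$k$ endpoints from left to right. The $a$-th one is *marked at level $i$* if $((a-1)w_k,aw_k]$ contains a multiple of $q_i$. Two facts are immediate. Marks at level $i$ are also marks at level $i-1$. A run of consecutive unmarked type-$k$ endpoints has total weight less than $q_i$.

The type-$k$ endpoints marked at level $i$ cut a level-$i$ cell into closed intervals, its *$k$-pieces*. A *$k$-range* is a union of consecutive $k$-pieces. The pieces of the children refine those of the parent.

Finally, if $w_k\le q_i/2$, let $\rho_{k,i}$ be the largest number of the form $2^bw_k$ that is at most $q_i/2$. Otherwise let $\rho_{k,i}=w_k$. In both cases, $\rho_{k,i}$ is a multiple of $w_k$ and exceeds $q_i/4$.

**Definition 5.** A *certificate* is a plan together with a *claim* $g^v_k(P)$ for every cell $v$, type $k$, and $k$-piece $P$ of $v$. At level $i$, this claim is a nonnegative integer multiple of $\rho_{k,i}$. For an interval $Y$, let $g^v_k(Y)$ be the sum of the claims of the $k$-pieces of $v$ contained in $Y$. For inner $v$, put
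$$\Delta_k(v)=g^v_k(v)-g^{v'}_k(v')-g^{v''}_k(v'').$$
We require the following for every cell $v$ of level $i$, every type $k$, and every $k$-range $R$ of $v$.

* **(C0)** If $v$ is a leaf, then $g^v_k(R)=y_k(R)$.
* **(C1)** $g^v_k(R)\ge n_k(R)-q_i$.
* **(C2)** If $v$ is inner, then $|g^v_k(R)-g^{v'}_k(R)-g^{v''}_k(R)|\le q_i$.
* **(C3)** If $v$ is inner, then $\bigl|\sum_{k'\succeq k}\Delta_{k'}(v)\bigr|\le q_i$.
* **(C4)** $\sum_{k',P}\bigl(1+g^v_{k'}(P)/\rho_{k',i}\bigr)\le9/\gamma$, where the sum is over all types $k'$ and all $k'$-pieces $P$ of $v$.

The *value* of a certificate is the cost of its plan plus the total weight of the narrow jobs.

Intuitively, claims estimate slot weights, and (C1) is an approximate Hall condition. Condition (C2) alone would let every type gain $q_i$ in every cell, which is too much over $H$ levels. Condition (C3) limits the gain of a whole chain to $q_i$. Any further gain of a type is paid for by larger types, whose slots can be split.

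**Lemma 6 (★).** *For every schedule of the block's jobs and all values $z_t\in G_t$, there is a certificate with these values whose slots are the trimmed jobs and whose narrow jobs have total weight at most $4\varepsilon Z$.*

The next lemma is the core of the argument.

**Lemma 7 (★).** *Given a certificate, one can assign jobs to slots in time polynomial in $\Lambda$ such that:*

1. *the letter of each assigned job's slot lies in the job's span;*
2. *the types of the jobs assigned to a slot have the same length as the slot's type, and their powers sum to at most its power;*
3. *the unassigned jobs that are not narrow have total weight at most $124\varepsilon Z$.*

*Proof sketch.* We represent each difference $\Delta_k(v)$ by artificial jobs and slots, where an artificial job reserves room for two artificial slots of half its power. The total claim of every cell then becomes exact. In Hall's condition, errors remain only at cells that lie in no single span of the set under consideration. Since no job in that set is narrow, the relevant cells have small total length, even when summed over all levels. ∎

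**Lemma 8 (★).** *For all choices of the first and the last value $z_t$, a certificate of minimum value can be computed in $2^{O(\varepsilon^{-4}\log^2\Lambda)}\cdot|I|^{O(1)}$ time.*

### 5.3 Combining the Blocks

*Proof of Theorem 2.* Compute the reduced instance and its sets $G_t$. Apply Lemma 8 to every block with jobs, and convert the values back to the original unit. In a block without jobs, use load zero; the best values $z_t$ then form a shortest path. One more shortest-path computation selects certificates that agree on $z$ at the block boundaries and have minimum total value $V$.

To bound $V$, trim an optimal schedule of the reduced instance. By Lemmas 4 and 1, the trimmed load has a trajectory with all $z_t\in G_t$ and cost at most $\mathrm{OPT}+4\varepsilon W$. Lemma 6 then gives $V\le\mathrm{OPT}+8\varepsilon W$.

Now apply Lemma 7 to the selected certificates. Start each assigned job together with its slot, and every other job at its release date. Let $E$ be the load of the selected plans, each restricted to its block. The trimmed assigned jobs have load at most $E$ in every step. Hence our schedule exceeds $E$ in total by at most the sum of

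* the weight of the narrow jobs,
* $124\varepsilon W$ for the other unassigned jobs, and
* $3\varepsilon W$ for undoing the trimming.

By Lemma 1, it needs external energy at most $V+127\varepsilon W$. Returning to $I$ adds at most $2\varepsilon W$, for a total of at most $\mathrm{OPT}+137\varepsilon W$. The running time follows from $\log\Lambda=O(\log(\phi/\varepsilon))$. ∎

## 6 Hardness Results

We next show that the logarithm in the exponent cannot be avoided.

**Theorem 9 (★).** *Consider instances without battery whose numbers are nonnegative integers encoded in unary. Under each of the following hypotheses, there is a constant $\varepsilon_0>0$ such that $\mathrm{OPT}=0$ cannot be distinguished from $\mathrm{OPT}>\varepsilon_0W$ in the stated time:*

1. *under Gap-ETH, in $|I|^{o(\log|I|)}$ time;*
2. *under ETH, in $|I|^{O(\log|I|/(\log\log|I|)^\kappa)}$ time, for some constant $\kappa$.*

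Since $\phi\le|I|$, the first part also excludes $\phi^{o(\log\phi)}\cdot|I|^{O(1)}$ time.

*Proof sketch.* Each occurrence of a variable in a clause gets its own job shape. The forecast has matching peaks near the variable and near the clause. With $O(\sqrt m)$ geometrically spaced lengths and as many powers, there are enough shapes, and the instance has size $2^{O(\sqrt m)}$.

The obstacle is that a job also fits under any peak that is both longer and higher. We choose the shapes and order the gadgets so that all such foreign peaks lie outside the job's window. ∎

## 7 Conclusion

For every sufficiently small fixed additive error, and assuming Gap-ETH, the dependence $\phi^{\Theta(\log\phi)}$ on the flexibility is both sufficient and necessary for maximizing the degree of autarky.

**Computational and Parameterized Complexity.** We have not optimized the dependence on $\varepsilon$, and our algorithm is not meant to compete with integer programming on household data. It remains open which additive error is achievable in polynomial time. One may also ask for an error proportional to the total supply, which would be more informative for small solar installations.

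**Big Picture.** The lower bound needs no battery, and the upper bound allows any battery of the model. Storage therefore does not change the worst-case complexity of this approximation task. The hard instances instead have forecasts that vary on many scales of time and power at once. Whether constant or slowly varying forecasts admit a polynomial-time scheme is a natural next question.

# Appendix

## A Additional Material for Section 3

### A.1 Proof of Lemma 1

**Part 1.** The battery update is nondecreasing in the current level and in the net energy. So if $X$ is feasible for $E$, then $X+(E'-E)^+$ is feasible for $E'$.

**Part 2.** In terms of $z_t=\lambda_{\rm out}B(t)$, the update reads
$$z_{t+1}=\min\{c,\ z_t+\psi(F(t)+X(t)-E(t))\}.$$
The function $\psi$ is nondecreasing and $1$-Lipschitz. Hence a feasible $X$ yields a trajectory whose $t$-th term in (1) is at most $X(t)$.

Conversely, define the *greedy* trajectory by $\hat z_1=\lambda_{\rm out}b_0$ and
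$$u_t=\hat z_t+\psi(F(t)-E(t)),\qquad \hat z_{t+1}=\min\{c,u_t^+\},\qquad X(t)=(-u_t)^+.$$
If $u_t<0$, then $\psi(F(t)-E(t))=F(t)-E(t)$, and buying $X(t)$ empties the battery exactly. So $X$ is feasible.

Let $z$ be any trajectory, and let $\xi_t$ be its $t$-th term in (1). Then $z_{t+1}\le u_t+(z_t-\hat z_t)^++\xi_t$. In each of the cases $u_t<0$, $0\le u_t\le c$, and $u_t>c$, we obtain
$$X(t)+(z_{t+1}-\hat z_{t+1})^+\le(z_t-\hat z_t)^++\xi_t.$$
Summing over $t$ gives $\sum_tX(t)\le\operatorname{cost}(E,z)$. In particular, $\hat z$ is an optimal trajectory.

**Part 3.** Let $z^0$ be the greedy trajectory for load zero. By induction on $t$, the greedy trajectory for $E$ satisfies $z^0_t-\sum_{s<t}E(s)\le\hat z_t\le z^0_t$. Put $G_1=\{z^0_1\}$, and for $t\ge2$ put
$$G_t=\{(z^0_t-a\varepsilon W/\tau)^+ : a=0,\dots,\tau/\varepsilon\}.$$
Rounding each $\hat z_t$ down to $G_t$ increases each term of (1) by at most $\varepsilon W/\tau$. ∎

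## B Additional Material for Section 5

### B.1 Proof of Lemma 4

We use part 1 of Lemma 1 throughout.

**Long jobs.** Start every job with $\ell_j\ge\phi/\varepsilon$ at its release date, subtract its load from $F$, and remove it. Moving it there from any other start adds load in fewer than $\phi\le\varepsilon\ell_j$ steps. So the optimum grows by at most $\varepsilon W$.

**Blocks.** Every remaining window has fewer than $2\phi/\varepsilon\le\varepsilon\Lambda$ steps. Cut the time line every $\Lambda$ steps. Each window is cut for at most an $\varepsilon$ fraction of the $\Lambda$ possible offsets. Choose an offset for which the cut jobs have demand at most $\varepsilon W$, and set these jobs aside. Let $W_\beta$ be the demand remaining in block $\beta$.

**Bundles.** In a block with jobs, let $\theta=\varepsilon W_\beta/\Lambda^5$. Group the jobs of power below $\theta$ by their triple $(r_j,d_j,\ell_j)$. There are at most $\Lambda^3$ groups. In each group, greedily form bundles of total power in $[\theta,2\theta)$, and treat each bundle as one job. Set the leftovers aside. Their total demand is at most $\Lambda^4\theta\le\varepsilon W_\beta$.

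Suppose that a schedule starts jobs of total power $p_s$ from some group at step $s$. Go through the steps $s$ in order. Start bundles at $s$ until their power reaches $p_s$ or none is left. This places all bundles and exceeds each $p_s$ by less than $2\theta$. Over all groups and starts, the added load totals at most $\Lambda^3\cdot\Lambda\cdot2\theta\cdot\Lambda=2\varepsilon W_\beta$.

Properties 1–3 follow. For property 4, start the members of each bundle together, and start the jobs set aside at their release dates. The latter have demand at most $2\varepsilon W$. ∎

### B.2 Proof of Lemma 6

**The word.** For each step, list its opening letters, the slot letters of the jobs starting there, its closing letters, and its clock letter. After every endpoint or slot letter of weight $w$, insert $w-1$ blanks. The result has length at most $3Z+\Lambda\le4Z$. Prepend $\sigma\in\{0,\dots,4Z-1\}$ blanks, and pad with blanks to length $8Z$.

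Each job's own slot letter lies in its span. Therefore
$$y_k(Y)\ge n_k(Y)\quad\text{for all }k\text{ and }Y.\tag{2}$$
Moreover, in a level-$i$ cell, the endpoints and slot letters before the last non-blank letter have total weight at most $2^i$.

**Narrow jobs.** Choose $\sigma$ uniformly at random. Consider a span $Y$; its length is an integer that does not depend on $\sigma$. Let $2^b$ be the least power of two with $2^b\ge|Y|/(4\varepsilon)$.

If the job is narrow and the home of $Y$ has level $i$, then $2^{i-1}>|Y|/(4\varepsilon)$. So $2^b$ divides both $4Z$ and the midpoint of the home, which lies in $Y$. The span contains exactly $|Y|$ integers. Hence the job is narrow with probability at most $|Y|/2^b\le4\varepsilon$. Fix a $\sigma$ for which the narrow jobs have weight at most $4\varepsilon Z$.

**The claims.** Consider a cell $v$ of level $i$. For types with $w_k>q_i/2$, put $g_k^v(P)=y_k(P)$. Since $q_0<1$, this gives (C0).

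Within one chain, all remaining types have the same value $\rho=\rho_{k,i}\le q_i/2$. List their pairs $(k,P)$ by decreasing power, and from left to right within a type. Round the prefix sums of $y_k(P)$ along this list down to multiples of $\rho$. Take the differences of consecutive rounded sums as the claims. On any contiguous part of the list, the total claim differs from the true weight by less than $q_i/2$.

This error bound applies to every range of one type. It also applies to the sum over all pieces of all types $k'\succeq k$. Together with (2), it gives (C1). In (C2) and (C3), the true weights cancel, and the errors of $v$ and its two children sum to at most $q_i/2+2\cdot q_i/4=q_i$.

It remains to check (C4). Consecutive type-$k$ endpoints of total weight $x$ contain at most $1+x/q_i$ marks. Counting the last non-blank letter separately, $v$ has at most $K+1/\gamma+1$ marks over all types. So it has at most $2K+1/\gamma+1$ pieces.

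Our rounding does not increase the total within a chain, so
$$\sum_{k,P}\frac{g^v_k(P)}{\rho_{k,i}}\le\sum_k\frac{y_k(v)}{\rho_{k,i}}\le\frac{2^i}{q_i/4}+1=\frac4\gamma+1.$$
The sum in (C4) is thus at most $5/\gamma+2K+2\le9/\gamma$. ∎

### B.3 Proof of Lemma 7

**Step 1: Requests and vouchers.** Fix an inner cell $v$ of level $i$ and a chain. Call a type *light* if $w_k\le q_i$. The number $\Delta_k(v)$ is a multiple of $w_k$. By (C2), it vanishes unless $k$ is light.

If the chain has light types, let $w$ be their largest weight and put $Q=w\lceil q_i/w\rceil$. Then $q_i\le Q<2q_i$. For light $k$, define
$$\mathrm{out}_k(v)=Q-\sum_{k'\succeq k}\Delta_{k'}(v),\qquad \mathrm{in}_k(v)=Q-\sum_{k'\succ k}\Delta_{k'}(v).$$
Both numbers are multiples of $w_k$, and both are nonnegative by (C3). At $v$, create type-$k$ *requests* of total weight $\mathrm{out}_k(v)$ and type-$k$ *vouchers* of total weight $\mathrm{in}_k(v)$. The span of each such request is $v$.

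The vouchers of the largest light type are called *void*. For every other light type $k$, we have $\mathrm{in}_k(v)=\mathrm{out}_{k^+}(v)$, where $k^+$ has twice the power of $k$. We can therefore *attach* the type-$k$ vouchers at $v$ to the type-$k^+$ requests at $v$, two to each request.

For one chain and one level, the void vouchers weigh at most $2^{H-i}\cdot2q_i=2\gamma2^H$. In total, they weigh at most
$$2K\gamma2^H=16\varepsilon^2Z\le4\varepsilon Z.\tag{3}$$

We have $\mathrm{in}_k(v)-\mathrm{out}_k(v)=\Delta_k(v)$, where both terms are taken to be zero if $k$ is not light. By (C0) and telescoping, every cell $u$ satisfies
$$g^u_k(u)=y_k(u)+\sum_{v\subseteq u\text{ inner}}\bigl(\mathrm{in}_k(v)-\mathrm{out}_k(v)\bigr).\tag{4}$$

**Step 2: One matching per type.** For each type $k$, form a bipartite graph.

* The left vertices are the non-narrow jobs and the requests of type $k$.
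* The right vertices are the slots and the vouchers of type $k$.
* A left vertex with span $Y$ is adjacent to the slots whose letters lie in $Y$ and to the vouchers whose cells lie in $Y$.

Compute a maximum matching. We show that the unmatched left vertices weigh at most $15\gamma2^H/\varepsilon$.

We use the following property of the span $Y$ of any left vertex:
$$\text{if the midpoint of a cell $v$ lies in the interior of $Y$, then } |v|\le|Y|/\varepsilon.\tag{5}$$
Indeed, the home $h$ of $Y$ has this midpoint in its interior and therefore contains $v$. Also $|Y|\ge\varepsilon|h|$, both for non-narrow jobs and for requests.

Let $A$ be a set of left vertices. Call a cell *covered* if it lies in the span of a single member of $A$. Let $\mathcal U$ be the family of maximal covered cells. All type-$k$ slots and vouchers inside these cells are neighbors of $A$, and every request in $A$ lies inside one of them. By (4),
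$$w_k\bigl(|A|-|N(A)|\bigr)\le(\text{weight of the jobs in }A)-\sum_{u\in\mathcal U}g^u_k(u).\tag{6}$$

Take the union of the interiors of the spans in $A$, and let $M$ be the closure of one of its connected components. We will prove
$$n_k(M)\le\sum_{u\in\mathcal U,\ u\subseteq M}g^u_k(u)+15\gamma|M|/\varepsilon.\tag{7}$$
The intervals $M$ have disjoint interiors and total length at most $2^H$. So (6), (7), and Hall's theorem give the claimed bound.

**Step 3: Proof of (7).** Let $h$ be the home of $M$. It is an inner cell whose midpoint lies in the interior of $M$. By (5), $|h|\le|M|/\varepsilon$.

The $k$-pieces of $h$ contained in $M$ form a range $R$, unless there are none. Consider a type-$k$ job whose span lies in $M$ but not in $R$. It has an unmarked endpoint in one of the at most two pieces that $M$ overlaps only partly. This also holds if $R$ does not exist, because $M$ then contains at most one mark. The unmarked type-$k$ endpoints in a piece weigh less than $\gamma|h|$. With (C1), we get
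$$n_k(M)\le g^h_k(M)+3\gamma|h|.\tag{8}$$

For every inner cell $v$, apply (C2) to the range formed by its pieces inside $M$. Since claims are nonnegative, this gives
$$g^v_k(M)\le g^{v'}_k(M)+g^{v''}_k(M)+\gamma|v|.$$
Starting at $h$, use this inequality to *expand* cells into their children. Stop at a cell as soon as one of the following cases applies.

* Its interior misses $M$. Then its term is zero.
* It is covered. Then it belongs to $\mathcal U$ and lies in $M$.
* It is a leaf. Then it overlaps a span without lying in it. So its letter is an endpoint, and its term is zero by (C0).

Consequently,
$$g^h_k(M)\le\sum_{u\in\mathcal U,\ u\subseteq M}g^u_k(u)+\gamma\sum_{v\text{ expanded}}|v|.\tag{9}$$

We bound the last sum in two parts. First consider the expanded cells whose midpoints are not in the interior of $M$. Each has an end of $M$ in its interior, so there are at most two per level. Their total length is at most $4|h|\le4|M|/\varepsilon$.

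For the other expanded cells, choose a minimal family of spans from $A$ whose interiors cover the interior of $M$. Every point lies in at most two of these interiors, so the lengths of the chosen spans sum to at most $2|M|$. Charge each cell $v$ to a chosen span $Y$ whose interior contains the midpoint of $v$.

By (5), $|v|\le|Y|/\varepsilon$. Since $v$ is not covered, it has an end of $Y$ in its interior. Thus $Y$ is charged by at most two cells per level, of total length at most $4|Y|/\varepsilon$. Summing over the chosen spans gives at most $8|M|/\varepsilon$.

The expanded cells therefore have total length at most $12|M|/\varepsilon$. Together with (8) and (9), this proves (7). Summed over all types, the unmatched left vertices weigh at most
$$15K\gamma2^H/\varepsilon=120\varepsilon Z.\tag{10}$$

**Step 4: The assignment.** From each non-narrow job, follow a path. Go from a left vertex to its matching partner, and from a non-void voucher to the request it is attached to. Powers increase along the path, so it terminates. It ends at a slot, an unmatched left vertex, or a void voucher.

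If it ends at a slot, assign the job to that slot. The spans along the path are nested, which gives property 1.

The jobs whose paths visit a given vertex of type $k$ weigh at most $w_k$ in total. This follows by induction along the chain. A right vertex has at most one partner, and a request has at most two attached vouchers, each of half its weight.

All types in a chain have the same length, so property 2 follows. The same bound shows that the unassigned non-narrow jobs weigh no more than the void vouchers and the unmatched left vertices together. By (3) and (10), this is at most $124\varepsilon Z$.

All graphs have size polynomial in $\Lambda$, which gives the running time. ∎

### B.4 Proof of Lemma 8

**States.** We read a plan from left to right. The *state* at an integer point consists of:

* the number of fixed letters read, which determines the current step $t$;
* the value $z_t$;
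* for each $s'>t$, the total power of the slots read so far that have end $s'$.

A slot of grain $2^b$ has length less than $2^{b+1}/\varepsilon$, and its end is a multiple of $2^b$. So only $O(\varepsilon^{-1}\log\Lambda)$ ends $s'$ are possible at step $t$. Each has an entry in $\{0,\dots,Z\}$. Hence there are at most $(\tau/\varepsilon+1)\cdot2^{O(\varepsilon^{-1}\log^2\Lambda)}$ states.

Reading a blank changes nothing. A fixed letter advances the counter. A slot letter adds its power to one entry; it is allowed only if a clock letter remains and the entries still sum to at most $Z$. At the clock letter of step $t$, the sum of the entries is the load in that step. There we also choose $z_{t+1}\in G_{t+1}$, pay the $t$-th term of (1), and delete the entry for $s'=t+1$.

Plans correspond exactly to the sequences of $2^H$ transitions that start with counter and entries zero and read all fixed letters.

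**Labels.** The *label* of a cell of level $i$ consists of:

* the states at its two ends;
* for each of its $1/\varepsilon+1$ grid points, the number of fixed letters strictly to the left of that point;
* the sequence of integers $1+g^v_k(P)/\rho_{k,i}$, ordered by type and then from left to right.

By (C4), the last item is a sequence of positive integers with sum at most $9/\gamma$. There are at most $2^{9/\gamma}$ such sequences. The number of labels of a cell is therefore at most $\tau^2\cdot2^{O(\varepsilon^{-4}\log^2\Lambda)}$.

The two states determine which fixed letters lie in the cell. Marks depend only on the order of the fixed letters. So the label determines the list of pieces and the numbers $n_k(R)$. Together with the labels of the children, it also determines which of their pieces lie in each range. Hence (C1)–(C4) can be checked from the labels of a cell and its children. The counts at the grid points determine the narrow jobs whose spans have this cell as their home.

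**The dynamic program.** For each cell and label, we compute the least possible contribution of the cell's subtree to the value.

At a leaf, try every transition. Keep the labels that agree with it and satisfy Definition 5.

At an inner cell, try all pairs of labels for the children. Require the states and the counts to agree at common points, and check Definition 5. Every grid point of a cell is a grid point of one of its children, so all counts are correct by induction. Add the table entries of the two children and the weight of the narrow jobs at home in the cell.

At the root, impose the initial and final states. Consistent choices of labels and leaf transitions are exactly the certificates, and the computed sum is their value. There are fewer than $16Z$ cells. Up to polynomial factors, the work per cell is at most cubic in the number of labels. ∎

## C Additional Material for Section 6

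### C.1 Proof of Theorem 9

Take an instance of Gap-3SAT$(\alpha,D)$ with $m$ clauses. An *occurrence* is a pair of a variable and a clause containing it. There are at most $3m$ occurrences and at most $3m$ variables.

**Lemma 10.** *In polynomial time, one can assign a row in $\{1,\dots,L\}$ to each variable and a column in $\{1,\dots,L\}$ to each clause, with $L=O(\sqrt m)$, such that distinct occurrences get distinct pairs (row, column).*

*Proof.* Greedily color the variables with $2D+1$ colors so that variables sharing a clause get different colors. Split each color class into rows of at most $\lceil\sqrt m\rceil$ variables. This needs $O(\sqrt m)$ rows.

Two distinct clauses *conflict* if both contain a variable from the same row. A clause conflicts with at most $3D\lceil\sqrt m\rceil$ others. So we can greedily assign $O(\sqrt m)$ columns such that conflicting clauses get different columns.

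Two occurrences with the same row and column now have the same clause. By the first coloring, they also have the same variable. ∎

**Shapes.** Let $C=\lceil18/\alpha\rceil$ and $U=C^{4L}$. For an occurrence $f$ with row $i_f$ and column $j_f$, put
$$a_f=L+2i_f-j_f,\qquad b_f=L+2j_f-i_f,\qquad\ell_f=C^{a_f},\qquad e_f=C^{b_f}.$$
Then $a_f,b_f\ge2$, and $\ell_fe_f$ divides $U$. We have $3i_f=2a_f+b_f-3L$ and $3j_f=a_f+2b_f-3L$. So distinct occurrences $f,g$ have distinct shapes, and
$$\ell_g\ge\ell_f\ \text{ and }\ e_g\ge e_f\quad\Longrightarrow\quad i_g>i_f\ \text{ and }\ j_g>j_f.\tag{11}$$

**The forecast.** A *tooth* of length $\ell$ and height $e$ consists of $\ell$ steps with forecast $e$. It is always followed by its *gap* of $(C-1)\ell$ steps with forecast zero. An *$f$-comb* consists of $U/(\ell_fe_f)$ teeth of length $\ell_f$ and height $e_f$, together with their gaps. Its total forecast is $U$.

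The gadget of a variable $x$ consists of the following, in this order:

1. an $f$-comb for each positive occurrence $f$ of $x$;
2. a tooth of length $2$ and height $DU$, with its gap;
3. an $f$-comb for each negative occurrence $f$ of $x$.

The two steps of the middle tooth are the *pivots* of the literals $x$ and $\neg x$, in this order. The *zone* of $x$ is the part of the gadget up to and including the first pivot. The zone of $\neg x$ is the rest.

The gadget of a clause consists of an $f$-comb for each of its occurrences $f$. The time line lists all variable gadgets by decreasing row, followed by all clause gadgets by increasing column.

**The jobs.** There are three kinds.

* Each variable has a *switch* of length $1$ and power $DU$. Its window consists of the two pivots.
* *Fillers* have length $1$ and power $1$. Each literal has $U$ fillers per occurrence, with its zone as their window. Each clause has $U$ fillers, with its gadget as their window.
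* Each occurrence $f$ has $U/(\ell_fe_f)$ *wires* of length $\ell_f$ and power $e_f$. Their window extends from the start of the first $f$-comb to the end of the second.

The total demand satisfies $W\le(3D+7)mU$. Even in unary, the instance has size $2^{O(\sqrt m)}$, and it can be built in that time.

**Lemma 11.** *Wherever a wire of $f$ is scheduled, $\sum_t\min\{e_f,F(t)\}\le3\ell_fe_f/C$, where $t$ ranges over the wire's active steps outside the two $f$-combs.*

*Proof.* By (11) and the order of the gadgets, the wire's window meets no $g$-comb with $g\ne f$, $\ell_g\ge\ell_f$, and $e_g\ge e_f$. So every tooth in the window outside the $f$-combs has height at most $e_f/C$ or length at most $\ell_f/C$. This includes the pivot teeth, since $2\le\ell_f/C$.

Teeth of the first kind contribute at most $\ell_fe_f/C$ in total.

Now consider the teeth of the second kind that the wire meets. For each of them except the last, the wire is active throughout the gap. These teeth therefore occupy at most $\ell_f/C$ of its active steps. The last one occupies at most another $\ell_f/C$. Each such step contributes at most $e_f$. ∎

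We claim that $\mathrm{OPT}=0$ if the formula is satisfiable, and that $\mathrm{OPT}\ge\alpha mU/2$ if every assignment falsifies at least $\alpha m$ clauses.

$(\Rightarrow)$ Take a satisfying assignment, and schedule the jobs as follows.

* Put each switch on the pivot of the false literal.
* Put the fillers of each true literal on its pivot. Fill the combs in the zone of each false literal with that literal's fillers.
* Put the wires of each true occurrence on the teeth of its comb in the variable gadget.
* Put the wires of each false occurrence on the teeth of its comb in the clause gadget.
* In each clause gadget, fill the comb of one true occurrence with the clause's fillers.

The load never exceeds the forecast, so $\mathrm{OPT}=0$.

$(\Leftarrow)$ Take any schedule $\pi$. Declare a literal false if its pivot holds the switch. This defines an assignment, which falsifies at least $\alpha m$ clauses. Let $\nu$ be the number of variables and $p\le3m$ the number of false occurrences.

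Let $T'$ be the union of the zones of the false literals and the combs of the false occurrences in the clause gadgets. Then
$$\sum_{t\in T'}F(t)=(D\nu+2p)U.$$

Let $E'$ be the load of all switches, the fillers of the false literals, the wires of the false occurrences, and the fillers of the falsified clauses. Then
$$\sum_tE'(t)\ge(D\nu+2p+\alpha m)U.$$

Among these jobs, only wires can be active outside $T'$. Both combs of every false occurrence lie in $T'$. By Lemma 11,
$$\sum_t\min\{E'(t),F(t)\}\le(D\nu+2p)U+3pU/C.$$
Therefore
$$\operatorname{ext}(E_\pi)\ge\sum_t(E'(t)-F(t))^+\ge\alpha mU-9mU/C\ge\alpha mU/2.$$

This proves the claim. With $\varepsilon_0=\alpha/(6D+15)$, we have $\alpha mU/2>\varepsilon_0W$. An algorithm that distinguishes $\mathrm{OPT}=0$ from $\mathrm{OPT}>\varepsilon_0W$ thus solves Gap-3SAT$(\alpha,D)$.

Since $\log|I|=O(\sqrt m)$, the two running times in the theorem become $2^{o(m)}$ and $2^{O(m/\log^\kappa m)}$. For the respective constants from Section 2, they contradict Gap-ETH and ETH. ∎
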